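# A COUNTABLE JAMES THEOREM AND NORM-FREE EXTREMAL CHARACTERIZATIONS OF REFLEXIVE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f_1,f_2,\dots$ be arbitrary functions on a nonreflexive Banach space. We show that, for a dense set of functionals $x^*$, no $f_n-x^*$ attains its minimum at a point of Fréchet differentiability. In separable spaces this gives a James theorem for local extrema of differentiable functions. It also follows that a Banach space is reflexive if and only if the extremal principle holds for the Fréchet normals generated by translates and dilates of some countable family of open sets, convex or not. Examples show that countability, and separability in the local theorem, cannot be dropped.

2020 *Mathematics subject classification*: primary 49J52; secondary 46B10, 46B20.
*Keywords and phrases*: James' theorem, local minimum, extremal principle, fuzzy sum rule, reflexive space.

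## 1. Introduction

In what follows $X$ is a nonzero real Banach space, and $\mathbb B$ and $\mathbb B^*$ are the closed unit balls of $X$ and of its dual $X^*$. A *minimizer* of $g:X\to(-\infty,\infty]$ is a point at which $g$ attains a finite global minimum.

In [9], Mordukhovich and Shao showed that the extremal principle for Fréchet normals characterizes Asplund spaces. In [12], Wang considered proximal normals, which arise when a set is touched from outside by a ball. For a Fréchet differentiable and locally uniformly convex norm, he proved that the proximal extremal principle is equivalent to reflexivity. He concluded that reflexive spaces are the exact setting for constructions of proximal type. His proof of necessity, however, applies James' theorem [6] to one convex body. It does not exclude a proximal calculus on $c_0$ that uses the balls of several norms, or a nonconvex test body. Nonconvex bodies are serious candidates, because Azagra and Deville [2] showed that James' theorem, stated in terms of tangent hyperplanes, fails for smooth starlike bodies.

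We show that no countable family of test sets can generate enough Fréchet normals for the extremal principle in a nonreflexive space (Theorem 4.2). The reason is the following extension of James' theorem, which is a special case of our main result, Theorem 3.4.

*If $X$ is not reflexive and $f_n:X\to(-\infty,\infty]$, $n\in\mathbb N$, are arbitrary functions, then for a dense set of $x^*\in X^*$ no $f_n-x^*$ has a minimizer at which it is Fréchet differentiable.*

Countability allows us to localize. A separable space is reflexive as soon as it carries a Fréchet differentiable function $f$ such that $f-x^*$ has a *local* extremum for all $x^*$ in a non-empty open set (Corollary 3.6). On $c_0$ this conclusion fails if local extrema are replaced by critical points that are minima along a hyperplane (Theorem 5.1).

The closest earlier results concern a single norm. In a nonreflexive space the norm-attaining functionals have empty interior if the norm has the Mazur intersection property, in particular if it is Fréchet differentiable (Jiménez Sevilla and Moreno [7]). The same holds if the space is separable and very smooth (Acosta and Ruiz Galán [1]). Baire's theorem cannot combine such statements, since the non-attaining functionals of a locally uniformly convex norm form a meagre set. Simultaneous non-attainment on two convex sets, in weakly sequentially complete spaces, was studied by Delbaen and Orihuela [4].

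Our proof uses the stabilization of convex blocks and the propagation of slopes found in the proofs of James, Pryce and Simons [6, 10, 11]; see also [8]. The new step is Lemma 3.2, which schedules countably many such constructions within a single series.

## 2. Normals generated by test sets

For a closed set $\Omega\subset X$ and $x\in\Omega$, the *Fréchet normal cone* $N_F(x;\Omega)$ consists of those $x^*$ for which
$$\langle x^*,x'-x\rangle\le o(\|x'-x\|)\quad\text{as }x'\to x,\ x'\in\Omega .$$
Let $\mathcal K$ be any family of open subsets of $X$. A *test set* is a set $U=a+tK$ with $a\in X$, $t>0$ and $K\in\mathcal K$. Define
$$N_{\mathcal K}(x;\Omega):=\{0\}\cup\bigcup\{N_F(x;X\setminus U): U\text{ is a test set and }U\cap\Omega=\emptyset\}.$$
This is a cone contained in $N_F(x;\Omega)$, and it does not change under an equivalent renorming. The members of $\mathcal K$ need not be convex, bounded or smooth. If $\mathcal K$ consists of the open unit ball of a Fréchet differentiable norm, we recover the proximal normals of that norm.

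For a family $\mathcal K$ of open subsets of $X\times\mathbb R$ and a lower semicontinuous $f$ that is finite at $x$, put
$$\partial_{\mathcal K}f(x):=\{x^*:(x^*,-1)\in N_{\mathcal K}((x,f(x));\operatorname{epi}f)\}.$$

A common point $\bar x$ of closed sets $\Omega_1,\Omega_2$ is *locally extremal* if there are a neighborhood $V$ of $\bar x$ and vectors $a_k\to0$ with $(\Omega_1+a_k)\cap\Omega_2\cap V=\emptyset$ for all $k$. The *$\mathcal K$-extremal principle* holds if, for every such $\bar x$ and every $\epsilon>0$, there are $x_i\in\Omega_i$ within $\epsilon$ of $\bar x$ and $x_i^*\in N_{\mathcal K}(x_i;\Omega_i)$ such that
$$\|x_1^*\|+\|x_2^*\|=1,\qquad \|x_1^*+x_2^*\|<\epsilon .$$
With $N_F$ in place of $N_{\mathcal K}$, this is the *F-extremal principle*.

The *$\mathcal K$-fuzzy sum rule* is the following statement. Let $\phi_1$ be lower semicontinuous, let $\phi_2$ be Lipschitz, and let $\phi_1+\phi_2$ have a finite local minimum at $\bar x$. Then for every $\epsilon>0$ there are $x_i$ within $\epsilon$ of $\bar x$ such that $|\phi_i(x_i)-\phi_i(\bar x)|\le\epsilon$ and
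$$0\in\partial_{\mathcal K}\phi_1(x_1)+\partial_{\mathcal K}\phi_2(x_2)+\epsilon\mathbb B^* .$$

We shall use two known results.

**THEOREM 2.1.** (a) [9] *The F-extremal principle holds in $X$ if and only if $X$ is Asplund.*

(b) [12] *Let $X$ be reflexive with a Fréchet differentiable and locally uniformly convex norm. The extremal principle holds for the family consisting of the open unit ball of $X$. The fuzzy sum rule holds for the family consisting of the open unit ball of $X\oplus_2\mathbb R$.*

Every reflexive space has an equivalent norm as in (b). A separable space is Asplund exactly when its dual is separable. Such spaces, and the spaces $c_0(\Gamma)$, have equivalent norms that are $C^1$ away from the origin. For these facts see [5].

## 3. A countable James theorem

In this section $p,u,v,w$ denote elements of $X^*$. For a sequence $\mathbf v=(v_k)$ in $\mathbb B^*$, put
$$C_k(\mathbf v):=\operatorname{co}\{v_j:j\ge k\},\qquad L(\mathbf v):=\bigcap_k\overline{C_k(\mathbf v)}^{\,w^*}.$$
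The set $L(\mathbf v)$ is non-empty, and
$$\langle w,x\rangle\le\limsup_k\langle v_k,x\rangle\quad\text{for all }w\in L(\mathbf v),\ x\in X.\tag{3.1}$$
A *block sequence* of $\mathbf v$ is a sequence $\mathbf v'$ with $v_k'\in C_k(\mathbf v)$ for all $k$. In that case $C_k(\mathbf v')\subset C_k(\mathbf v)$ and $L(\mathbf v')\subset L(\mathbf v)$.

**LEMMA 3.1.** *Let $\Phi_1,\Phi_2,\dots$ be convex, weak\* lower semicontinuous functions on $X^*$, each bounded on $\mathbb B^*$. Every sequence in $\mathbb B^*$ has a block sequence $\mathbf v$ such that each $\Phi_i$ is constant on $L(\mathbf v)$ and the oscillation of each $\Phi_i$ on $C_k(\mathbf v)$ tends to $0$ as $k\to\infty$.*

PROOF. Consider one function $\Phi$, one sequence $\mathbf v$, and $\delta>0$.

Let $m=\sup_k\inf_{C_k(\mathbf v)}\Phi$. Choose $N$ with $\inf_{C_N(\mathbf v)}\Phi>m-\delta$, and then $v_k'\in C_{N+k}(\mathbf v)$ with $\Phi(v'_k)<m+\delta$. By convexity, $|\Phi-m|<\delta$ on $C_1(\mathbf v')$.

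Next let $m'=\sup_{L(\mathbf v')}\Phi$. By lower semicontinuity, some point of $L(\mathbf v')$ has a weak\* closed convex weak\* neighborhood $W$ on which $\Phi>m'-\delta$. Choose $v''_k\in C_k(\mathbf v')\cap W$. Then $L(\mathbf v'')\subset L(\mathbf v')\cap W$, so $m'-\delta<\Phi\le m'$ on $L(\mathbf v'')$.

Both estimates persist for further block sequences. Apply the procedure successively to all pairs $(\Phi_i,1/l)$, obtaining sequences $\mathbf v^{(1)},\mathbf v^{(2)},\dots$. The diagonal sequence $v_k=v_k^{(k)}$ satisfies $C_k(\mathbf v)\subset C_k(\mathbf v^{(n)})$ for $k\ge n$, and so has the required properties. □

The next lemma is the central step.

**LEMMA 3.2.** *Let $\Psi_1,\Psi_2,\dots$ be convex Lipschitz functions on a Banach space $Z$, and let $(b_j)$ be a bounded sequence in $Z$. Assume that, for all $n$, $q\in Z$ and $\lambda\ge0$, the oscillation of $b\mapsto\Psi_n(q+\lambda b)$ on $\operatorname{co}\{b_j:j\ge k\}$ tends to $0$ as $k\to\infty$. Put*
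$$\tau_n(q,\lambda):=\lim_j\Psi_n(q+\lambda b_j).$$
*Let $q_0\in Z$ and $\epsilon>0$. Then there are $\lambda_k>0$ with $\sum_k\lambda_k\le\epsilon$ and indices $j_1<j_2<\cdots$ such that, with*
$$q_k=q_0+\sum_{i\le k}\lambda_ib_{j_i},\qquad q_\infty=\lim_kq_k,\qquad\Lambda_k=\sum_{i>k}\lambda_i,$$
*every $n$ satisfies one of the following.*

(a) *There is $c>0$ such that $\Psi_n(q_\infty)-\Psi_n(q_k)\ge c\Lambda_k$ for all large $k$.*

(b) *There is $\lambda>0$ such that $\tau_n(q_\infty,\lambda)\le\Psi_n(q_\infty)$.*

PROOF. The function $\tau_n$ is Lipschitz in $q$ and convex in $\lambda$, and $\tau_n(q,0)=\Psi_n(q)$. Hence the slope
$$S_n(q,\lambda):=\frac{\tau_n(q,\lambda)-\Psi_n(q)}{\lambda},\qquad\lambda>0,$$
is continuous in $q$ and nondecreasing in $\lambda$.

Let $\lambda,\mu>0$. For $i\ge j$, the vector $(\lambda b_j+\mu b_i)/(\lambda+\mu)$ lies in $\operatorname{co}\{b_l:l\ge j\}$. The hypothesis therefore gives $\lim_j\tau_n(q+\lambda b_j,\mu)=\tau_n(q,\lambda+\mu)$. By convexity,
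$$\lim_jS_n(q+\lambda b_j,\mu)=\frac{\tau_n(q,\lambda+\mu)-\tau_n(q,\lambda)}{\mu}\ge S_n(q,\lambda).\tag{3.2}$$

Put $\epsilon_n=2^{-n-1}\epsilon$. During the construction some indices $n$ are declared *active* and receive a constant $c_n>0$. They remain active afterwards. Initially no index is active. Before step $k$ there will be finitely many active indices, each satisfying
$$S_n(q_{k-1},\epsilon_k)>c_n.\tag{3.3}$$

At step $k$, look for an inactive $n$ with $S_n(q_{k-1},\epsilon_n)>0$. If there is one, activate the least such $n$ and put
$$c_n=\tfrac12S_n(q_{k-1},\epsilon_n),\qquad\lambda_k=\epsilon_k+\epsilon_n .$$
Otherwise put $\lambda_k=\epsilon_k$. By monotonicity, $S_n(q_{k-1},\lambda_k)>c_n$ for every active $n$, including the new one. By the definition of $\tau_n$ and by (3.2), we can choose $j_k$ larger than all earlier indices so that $q_k=q_{k-1}+\lambda_kb_{j_k}$ satisfies
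$$\Psi_n(q_k)-\Psi_n(q_{k-1})>c_n\lambda_k,\qquad S_n(q_k,\epsilon_{k+1})>c_n\tag{3.4}$$
for all active $n$. This restores (3.3) for the next step.

Each index is activated at most once, so $\sum_k\lambda_k\le2\sum_n\epsilon_n=\epsilon$. If $n$ is activated, summing the first inequality in (3.4) gives (a).

Suppose that $n$ is never activated. Whenever $S_n(q_{k-1},\epsilon_n)>0$, an index smaller than $n$ is activated at step $k$. This happens at most $n-1$ times. Thus $S_n(q_k,\epsilon_n)\le0$ for all large $k$, and continuity gives (b) with $\lambda=\epsilon_n$. □

**PROPOSITION 3.3.** *For each $n$, let $f_n$ be a bounded real function on a non-empty bounded set $D_n\subset X$. Let $\mathbf w=(w_k)$ be a sequence in $\mathbb B^*$, let $p_0\in X^*$, and let $\epsilon>0$. Then there are $w\in L(\mathbf w)$ and $x^*\in X^*$, with $\|x^*-p_0\|\le2\epsilon$, that have the following property.*

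*If $g=f_n-x^*$ attains its minimum over $D_n$ at $x$, then there is $\lambda>0$ such that, for every $\delta>0$, some $v\in C_1(\mathbf w)$ satisfies*
$$g(x')-g(x)\ge\lambda\langle v-w,x'-x\rangle-\delta\quad\text{for all }x'\in D_n.\tag{3.5}$$

PROOF. The functions
$$\varphi_n(p):=\sup_{x\in D_n}\{\langle p,x\rangle-f_n(x)\}$$
are convex, Lipschitz and weak\* lower semicontinuous. Let $E$ be the closed linear span of $p_0$ and the $w_k$, and let $E_0$ be a countable dense subset of $E$.

Apply Lemma 3.1 to $\mathbf w$ and the functions $v\mapsto\varphi_n(p-\mu v)$, where $p\in E_0$ and $\mu\in\mathbb Q$. Call the resulting block sequence $\mathbf w'$. By continuity,
$$\Psi_n(p,\mu):=\varphi_n(p-\mu w),\qquad(p,\mu)\in Z:=E\times\mathbb R,\tag{3.6}$$
does not depend on the choice of $w\in L(\mathbf w')$. Each $\Psi_n$ is convex and Lipschitz.

Fix $\bar w\in L(\mathbf w')$. Apply Lemma 3.1 again, to $\mathbf w'$ and the functions $v\mapsto\varphi_n(p-\mu\bar w+\lambda v)$, where $p\in E_0$ and $\lambda,\mu\in\mathbb Q$. We obtain a block sequence $\mathbf v$ of $\mathbf w'$. Since the $\Psi_n$ are Lipschitz, the vectors $b_j=(v_j,1)$ satisfy the hypothesis of Lemma 3.2. Apply that lemma with $q_0=(p_0,0)$, and put
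$$u_k:=\Lambda_k^{-1}\sum_{i>k}\lambda_iv_{j_i},\qquad k\ge0 .$$
Let $w$ be a weak\* cluster point of $(u_k)$. Then $w\in L(\mathbf v)\subset L(\mathbf w')\subset L(\mathbf w)$, so this $w$ may be used in (3.6). Define
$$x^*:=p_0+\Lambda_0(u_0-w).$$
Then $\|x^*-p_0\|\le2\epsilon$, and
$$\Psi_n(q_\infty)=\varphi_n(x^*),\qquad\Psi_n(q_k)=\varphi_n(x^*-\Lambda_k(u_k-w)).$$

Suppose that $g=f_n-x^*$ attains its minimum over $D_n$ at $x$, that is, $\varphi_n(x^*)=-g(x)$. Testing the supremum that defines $\Psi_n(q_k)$ at $x$ gives
$$\Psi_n(q_\infty)-\Psi_n(q_k)\le\Lambda_k\langle u_k-w,x\rangle .$$
The numbers $\langle u_k-w,x\rangle$ cluster at $0$, so alternative (a) of Lemma 3.2 is impossible. By (b), there is $\lambda>0$ with
$$\lim_j\varphi_n(x^*+\lambda(v_j-w))\le-g(x).$$
Given $\delta>0$, use this and (3.1) to choose $v=v_j$ such that
$$\varphi_n(x^*+\lambda(v-w))\le-g(x)+\delta/2,\qquad\lambda\langle v-w,x\rangle\ge-\delta/2 .$$
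The first inequality says that $g(x')-g(x)\ge\lambda\langle v-w,x'\rangle-\delta/2$ on $D_n$. Together with the second, it gives (3.5). □

We can now prove the main result. It says that, after one arbitrarily small linear perturbation, every minimizer of every $f_n$ is a corner.

**THEOREM 3.4.** *Let $M$ be a bounded subset of a Banach space $X$ that is not relatively weakly compact, and let $f_n:X\to(-\infty,\infty]$, $n\in\mathbb N$, be arbitrary functions. There are a sequence $(h_j)$ in $M$ and a norm dense set of $x^*\in X^*$ with the following property. For every $n$ and every minimizer $x$ of $g=f_n-x^*$, there is $c>0$ such that*
$$\liminf_{j\to\infty}g(x+th_j)\ge g(x)+ct\quad\text{for all sufficiently small }t>0.\tag{3.7}$$
*In particular, $f_n$ is not Fréchet differentiable at any such $x$.*

PROOF. Take $x^{**}\notin X$ in the weak\* closure of $M$ in $X^{**}$, and let $0<\theta<\operatorname{dist}(x^{**},X)$. We use the standard construction from [6]. Given $h_1,\dots,h_{k-1}$, the norm of $x^{**}$ on their annihilator exceeds $\theta$. So there is $w_k\in\mathbb B^*$ that vanishes at these points and satisfies $\langle x^{**},w_k\rangle>\theta$. Then choose $h_k\in M$ with $\langle w_i,h_k\rangle>\theta$ for all $i\le k$.

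Every $w\in L(\mathbf w)$ vanishes at every $h_j$. Hence, for $w\in L(\mathbf w)$ and $v\in C_1(\mathbf w)$,
$$\langle v-w,h_j\rangle\ge\theta\quad\text{for all large }j.\tag{3.8}$$

Given $p_0$ and $\epsilon$, apply Proposition 3.3 to the restrictions of the $f_n$ to those of the sets
$$D_{n,m}:=\{x:\|x\|\le m,\ |f_n(x)|\le m\},\qquad n,m\in\mathbb N,$$
that are non-empty. We obtain $w$, and $x^*$ within $2\epsilon$ of $p_0$.

Let $x$ be a minimizer of $g=f_n-x^*$. Fix $m\ge\|x\|+|f_n(x)|+1$, and let $\lambda$ be the constant that the proposition provides for $D_{n,m}$ and $x$. Let $t>0$ be so small that $\lambda\theta t\le1/2$, and that $\|th\|\le1$ and $|\langle x^*,th\rangle|\le1/2$ for all $h\in M$.

By minimality, $f_n(x+th_j)\ge f_n(x)-1/2\ge-m$. So if $x+th_j\notin D_{n,m}$, then $f_n(x+th_j)>m$, and
$$g(x+th_j)-g(x)\ge1/2\ge\lambda\theta t .$$
For the remaining $j$, (3.5) and (3.8) show that $g(x+th_j)-g(x)\ge\lambda\theta t-\delta$ when $j$ is large. Since $\delta>0$ is arbitrary, (3.7) holds with $c=\lambda\theta$.

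A Fréchet derivative of $g$ at $x$ would be zero, which contradicts (3.7). □

Call a minimizer $x$ of $g$ *$M$-smooth* if $\sup_{h\in M}\{g(x+th)-g(x)\}=o(t)$ as $t\downarrow0$.

**COROLLARY 3.5.** *For a non-empty bounded set $M\subset X$, the following are equivalent.*

(i) *$M$ is relatively weakly compact.*

(ii) *There is $f:X\to(-\infty,\infty]$ such that $f-x^*$ has an $M$-smooth minimizer for every $x^*\in X^*$.*

(iii) *There are countably many functions $f_n:X\to(-\infty,\infty]$ such that, for every $x^*$ in some non-empty open set, at least one $f_n-x^*$ has an $M$-smooth minimizer.*

PROOF. Clearly (ii) implies (iii), and (iii) implies (i) by Theorem 3.4.

Assume (i). By [3], there are a reflexive space $R$ and an injective bounded operator $T:R\to X$ such that $M$ lies in the image of a bounded set. Give $R$ a Fréchet differentiable norm $|\cdot|$. Put $f(Tr)=|r|^2$, and $f=\infty$ outside $T(R)$. The function $|\cdot|^2-T^*x^*$ attains its minimum at some $r\in R$, where its Fréchet derivative is zero. Hence $Tr$ is an $M$-smooth minimizer of $f-x^*$. □

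**COROLLARY 3.6.** *Let $X$ be separable and not reflexive, and let $f$ be any real function on an open subset of $X$. For a dense set of $x^*\in X^*$, the function $f-x^*$ has no local minimum and no local maximum at a point of Fréchet differentiability.*

*Consequently, a separable space is reflexive if and only if it carries a Fréchet differentiable function $f$ such that $f-x^*$ has a local extremum for all $x^*$ in some non-empty open set.*

PROOF. A point $x$ is a local maximum of $f-x^*$ exactly when $-x$ is a local minimum of $\tilde f-x^*$, where $\tilde f(x)=-f(-x)$. Restrict $f$ and $\tilde f$ to the members of countable bases of their domains, and extend the restrictions by $+\infty$. Now apply Theorem 3.4 with $M=\mathbb B$. In a reflexive space, the square of a Fréchet differentiable norm has the stated property. □

A norm is *very smooth* if its bidual norm is Gâteaux differentiable at every nonzero point of $X$. Fréchet differentiable norms are very smooth.

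**COROLLARY 3.7.** *Given countably many equivalent very smooth norms on a nonreflexive space, the functionals that are norm-attaining for none of them are dense in $X^*$.*

PROOF. Take $(w_k)$ and $(h_j)$ as in (3.8), with $M=\mathbb B$. Apply Proposition 3.3 to the squares of the given norms, restricted to their closed balls of integer radius. The nonzero functionals $x^*$ so obtained are dense.

Suppose that such an $x^*$ is norm-attaining for one of the norms, say $|\cdot|$. Then $g=|\cdot|^2-x^*$ has a minimizer $x\ne0$. Take an integer $m>|x|$. By Goldstine's theorem, both (3.5) and the inequality $g\ge g(x)$ extend to the ball of radius $m$ in $X^{**}$.

Let $\xi\in X^{***}$ be a weak\* cluster point of the functionals $v-w$ as $\delta\to0$. Then $0$ and $\lambda\xi$ are both subgradients at $x$ of the extended function $g$. By (3.8), $\xi$ is at least $\theta$ at every weak\* cluster point of $(h_j)$ in $X^{**}$. Thus $\xi\neq0$, which contradicts very smoothness. □

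## 4. Norm-free characterizations of reflexive spaces

**PROPOSITION 4.1.** *Let $X$ be nonreflexive and let $\mathcal K$ be a countable family of open subsets of $X$. For a dense set of $x^*\in X^*$, the half-space $\Omega=\{x:\langle x^*,x\rangle\le0\}$ satisfies $N_{\mathcal K}(x;\Omega)=\{0\}$ for every $x\in\Omega$.*

PROOF. Let $x_0^*\neq0$. Choose $e$ with $\langle x_0^*,e\rangle=1$, and put $Y=\ker x_0^*$. For $K\in\mathcal K$ and $m\in\mathbb N$, define
$$f_{K,m}(y):=\inf\{r\in(-m,m):y+re\in K\},\qquad y\in Y,$$
where $\inf\emptyset=\infty$. The space $Y$ is not reflexive. By Theorem 3.4, there are arbitrarily small $y^*\in Y^*$ such that no $f_{K,m}-y^*$ has a minimizer at which it is Fréchet differentiable. Put
$$\langle x^*,y+re\rangle:=r-\langle y^*,y\rangle .$$
These functionals come arbitrarily close to $x_0^*$.

Suppose that $\Omega$ has a nonzero $\mathcal K$-normal at $x$, generated by the test set $a+tK$. This normal belongs to $N_F(x;\Omega)$. So it is a positive multiple of $x^*$, and $\langle x^*,x\rangle=0$. Write $z=(x-a)/t=y_0+r_0e$. Then
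$$\langle x^*,z'-z\rangle>0\ \text{ for all }z'\in K,\qquad x^*\in N_F(z;X\setminus K).$$
Let $f=f_{K,m}$ with $m>|r_0|$. The first relation gives
$$f(y_0+h)\ge r_0+\langle y^*,h\rangle\quad\text{for all }h\in Y.$$

Fix $\eta>0$. For $h\in Y$ and $s>0$ with $s\ge\eta\|h\|$, let $d=h+(\langle y^*,h\rangle+s)e$. Then $\langle x^*,d\rangle=s$ and $\|d\|\le C_\eta s$, where $C_\eta$ does not depend on $h$ or $s$. The second relation therefore forces $z+d\in K$ when $s$ is small.

Taking $h=0$ gives $f(y_0)=r_0$. Taking $s=\eta\|h\|$ gives
$$f(y_0+h)\le r_0+\langle y^*,h\rangle+\eta\|h\|$$
for small $h$. Thus $y_0$ is a minimizer of $f-y^*$ at which this function is Fréchet differentiable, a contradiction. □

**THEOREM 4.2.** *For every Banach space $X$, the following are equivalent.*

(i) *$X$ is reflexive.*

(ii) *The $\mathcal K$-extremal principle holds for some countable family $\mathcal K$ of open subsets of $X$.*

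(iii) *For some such family and every closed $\Omega\subset X$, the points $x$ with $N_{\mathcal K}(x;\Omega)\ne\{0\}$ are dense in the boundary of $\Omega$.*

(iv) *The $\mathcal K$-fuzzy sum rule holds for some countable family $\mathcal K$ of open subsets of $X\times\mathbb R$.*

PROOF. (i) implies (ii) and (iv): Renorm $X$ and apply Wang's result, Theorem 2.1(b).

(ii) implies (iii): A boundary point $\bar x$ of $\Omega$ is locally extremal for the pair $\Omega$, $\{\bar x\}$. For $\epsilon<1$, the extremal principle gives a nonzero $\mathcal K$-normal to $\Omega$ at a point within $\epsilon$ of $\bar x$. That point must lie in the boundary.

(iii) implies (i): This follows from Proposition 4.1.

(iv) implies (i): Suppose that $X$ is not reflexive. Apply Proposition 4.1 in $X\times\mathbb R$ near the functional $(0,-1)$, and rescale. We obtain $x^*\in X^*$ whose epigraph has no nonzero $\mathcal K$-normal. Then $\phi_1=x^*$ has empty $\mathcal K$-subdifferential everywhere, and the sum rule fails for $\phi_1$ and $\phi_2=-x^*$. □

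REMARK. In a separable space, the same theorem holds if test sets are only required to miss $\Omega$ near $x$. Indeed, one may replace $\mathcal K$ by the countable family of sets $K\cap V$, where $V$ runs through a countable base.

If "countable" is replaced by "totally bounded", Asplund spaces take the place of reflexive ones, at least in the separable case.

**PROPOSITION 4.3.** *A separable space $X$ is Asplund if and only if the $\mathcal K$-extremal principle holds for some family $\mathcal K$ of non-empty bounded open sets that is totally bounded in the Hausdorff distance.*

PROOF. In view of Theorem 2.1(a) and the inclusion $N_{\mathcal K}\subset N_F$, it suffices to construct such a family with $N_{\mathcal K}=N_F$ when $X^*$ is separable.

Consider the cones $A(p,\kappa)=\{h:\langle p,h\rangle>\kappa\|h\|\}$, where $\kappa\in(0,1)$ is rational and $p$ runs through a countable dense subset of the unit sphere of $X^*$. List them as $A_1,A_2,\dots$, each infinitely often. For non-empty $S\subset\mathbb N$, put
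$$K_S:=\bigcup_{i\in S}\{h\in A_i:\|h\|<1/i\}.$$
The closure of each $K_S$ contains $0$. If $S$ and $S'$ agree up to $m$, then $K_S$ and $K_{S'}$ are within Hausdorff distance $1/m$. So these sets form a totally bounded family.

Let $x^*\in N_F(x;\Omega)$ have norm one. For each rational $\kappa\in(0,1)$, choose $p$ with $\|p-x^*\|\le\kappa/2$. Then choose $i$ with $A_i=A(p,\kappa)$ so large that $\langle x^*,h\rangle\le\kappa\|h\|/2$ whenever $x+h\in\Omega$ and $\|h\|<1/i$. Let $S$ be the set of chosen indices.

The set $x+K_S$ misses $\Omega$. Moreover, $\langle x^*,h\rangle\le3\kappa\|h\|/2$ whenever $h\notin K_S$ and $\|h\|<1/i$. Hence $x^*\in N_{\mathcal K}(x;\Omega)$. □

## 5. Critical points that are minima along a hyperplane

The next result shows that Theorem 3.4 does not extend to families depending smoothly on one real parameter. Since $c_0\times\mathbb R$ is isomorphic to $c_0$, it also shows that minimality in Corollary 3.6 cannot be given up in even one direction. The use of nested patches with prescribed gradients is in the spirit of [2].

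**THEOREM 5.1.** *Suppose that $X^*$ is separable and $X$ contains an isomorphic copy of $c_0$. There is a Lipschitz $C^1$ function $F$ on $X\times\mathbb R$ with the following property. For every $(x^*,\alpha)$ with $\|x^*\|+|\alpha|\le1$, there is a point $(u,t)$ such that $F'(u,t)=(x^*,\alpha)$ and $u$ is a minimizer of $F(\cdot,t)-x^*$.*

PROOF. Since $F$ may be multiplied by a constant, we may assume that the norm of $X$ is $C^1$ away from $0$. Give $Z=X\times\mathbb R$ the maximum norm, and let $Q$ be its closed unit ball. Let $(\zeta_l)$ be dense in the unit ball of $Z^*$.

Choose a sequence $(e_i)$ equivalent to the unit vector basis of $c_0$, scaled so that $\sum_i|\langle x^*,e_i\rangle|\le\|x^*\|/2$ for all $x^*$. For some $d\in(0,1/5)$, the points $\pm e_i$ are pairwise more than $5d$ apart.

Let $P\subset[-1/2,1/2]$ be a Cantor set of measure $1/2$, and let $s_i$ be the midpoints of its bounded gaps. The closure of $\{s_i\}$ contains $P$, and $\eta_i:=\inf_{j\ne i}|s_i-s_j|>0$. The intervals $I_i=[s_i-\eta_i/8,s_i+\eta_i/8]$ are disjoint.

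*Step 1: good indices.* Let $\|x^*\|\le1$ and $\beta_i=|\langle x^*,e_i\rangle|$. Call $i$ *good* for $x^*$ if
$$\beta_j\le\beta_i+4|s_i-s_j|\quad\text{for all }j.$$
We claim that infinitely many indices are good.

If $i$ is not good, pass to an index $j$ that violates the inequality, and repeat. Since $\beta_j\to0$, the process stops at a good $j$, and $4|s_i-s_j|\le\beta_j$. So the intervals $[s_j-\beta_j/4,s_j+\beta_j/4]$, with $j$ good, cover $\{s_i\}$. Their total length is at most $1/4$. If there were only finitely many, they would cover $P$, which is impossible.

*Step 2: the function.* Fix a $C^1$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-5/8,5/8]$ and vanishes outside $(-3/4,3/4)$. For $\rho>0$, fix a nonnegative, $1$-Lipschitz, $C^1$ function $\ell_\rho$ on $[0,\infty)$ that vanishes on $[0,\rho]$ and satisfies $\ell_\rho(r)\ge r-2\rho$.

Choose $\rho_i\in(0,d]$ so that $I_i$ contains $2i$ disjoint closed intervals of length $4\rho_i$. Denote their centers by $t_{i,l}^\pm$, $1\le l\le i$. The set $(\pm e_i,t_{i,l}^\pm)+\rho_iQ$ is called a *cell* with *label* $\zeta_l$.

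For each $i$ and each sign, with $r=\|x\mp e_i\|$, consider the *well*
$$-\chi(s)\,\chi\!\left(\frac r{2d}\right)\bigl(13-8\ell_{\eta_i/8}(|s-s_i|)\bigr)\bigl(1-\ell_{\rho_i}(r)\bigr).$$
For each cell with center $c=(x_c,s_c)$, radius $\rho$ and label $\zeta$, consider the *tilt*
$$\chi\!\left(\frac{\|x-x_c\|}{2\rho}\right)\chi\!\left(\frac{s-s_c}{2\rho}\right)\langle\zeta,(x,s)-c\rangle ,$$
whose absolute value is at most $2\rho$.

Let $H(x,s)$ be the sum of all wells and tilts. The sum is locally finite, and at most one well and one tilt are nonzero at any point. So $H$ is $C^1$ with bounded derivative, and it vanishes outside $0.9\,Q$. On a cell,
$$H(z)=-13+\langle\zeta,z-c\rangle .$$
If a hyperplane $X\times\{s\}$ meets a cell, then it meets no other cell, and all other tilts vanish on it.

Put $G_0=H$. Define $G_{k+1}(c+\rho z)=(\rho/2)G_k(z)$ on each cell $c+\rho Q$, and $G_{k+1}=0$ elsewhere. These functions are $C^1$, vanish outside $0.9\,Q$, and satisfy $\sup\|G_k'\|\le2^{-k}\sup\|H'\|$. Therefore $G=\sum_kG_k$ is bounded, Lipschitz and $C^1$. It equals $H$ outside the cells, and on a cell
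$$G(c+\rho z)=-13+\rho\langle\zeta,z\rangle+(\rho/2)G(z),\qquad z\in Q.\tag{5.1}$$
Define $F(x,s)=G(x,s)+\ell_1(\|x\|)$.

*Step 3: the critical point.* Start with $z_0^*=(x^*,\alpha)$. Given $z_k^*=(x_k^*,\alpha_k)$ of norm at most one, choose $l$ with $\|z_k^*-\zeta_l\|\le1/2$. By Step 1, choose $i\ge l$ that is good for $x_k^*$, and a sign with $\langle x_k^*,\pm e_i\rangle\ge0$. These choices determine a cell $c_k+r_kQ$ with label $\zeta_l$. Put $z_{k+1}^*=2(z_k^*-\zeta_l)$.

Since $r_k<1/5$, there are points $z_k=(u_k,t_k)\in Q$ with $z_k=c_k+r_kz_{k+1}$ for all $k$. By (5.1),
$$(G-z_k^*)(c_k+r_kz)=\text{const}+(r_k/2)(G-z_{k+1}^*)(z),\qquad z\in Q.\tag{5.2}$$
Hence $G'(z_k)-z_k^*=\frac12(G'(z_{k+1})-z_{k+1}^*)$. These vectors are uniformly bounded, so they vanish. Thus $F'(z_0)=G'(z_0)=z_0^*$.

*Step 4: minimality.* Fix $k$, and let $i$ and the $\beta_j$ be those associated with $x_k^*$. Iterating (5.1) shows that $G(z_{k+1})\le-12$. Therefore
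$$G(z_k)-\langle x_k^*,u_k\rangle\le(-13+\rho_i-6\rho_i)-(\beta_i-\rho_i)=-13-\beta_i-4\rho_i .$$
Let $x\in\mathbb B$ be such that $(x,t_k)\notin c_k+r_kQ$. Then $G(x,t_k)=H(x,t_k)$, and there are three cases.

- If $r=\|x\mp e_i\|\le2d$ for one of the signs, then $H(x,t_k)\ge-13+r-4\rho_i$ and $\langle x_k^*,x\rangle\le\beta_i+r$.
- If $r=\|x\mp e_j\|\le2d$ with $j\ne i$, put $\delta=|s_i-s_j|$. Then $8\ell_{\eta_j/8}(|t_k-s_j|)\ge5\delta$ and $2\rho_j\le\delta$. So $H(x,t_k)\ge-13+4\delta+r$. Since $i$ is good, $\langle x_k^*,x\rangle\le\beta_i+4\delta+r$.
- Otherwise $H(x,t_k)=0$ and $\langle x_k^*,x\rangle\le1$.

In every case,
$$G(x,t_k)-\langle x_k^*,x\rangle\ge G(z_k)-\langle x_k^*,u_k\rangle.\tag{5.3}$$

Now take $x_0\in\mathbb B$ with $x_0\neq u_0$. As long as $(x_k,t_k)\in c_k+r_kQ$, define $x_{k+1}\in\mathbb B$ by $(x_k,t_k)=c_k+r_k(x_{k+1},t_{k+1})$. Each step multiplies $\|x_k-u_k\|$ by at least five, so the process stops. At the last stage (5.3) applies, and (5.2) carries the inequality back to $k=0$. Hence $u_0$ minimizes $F(\cdot,t_0)-x^*$ on $\mathbb B$, with a value below $-13$. Outside $\mathbb B$, this function equals $\ell_1(\|x\|)-\langle x^*,x\rangle\ge-2$. The minimum is therefore global. □

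REMARK. Separability cannot be omitted from Corollary 3.6. Let $X=c_0(\Gamma)$, where $\Gamma$ has the cardinality of the continuum, and enumerate $X^*$ as $\{x_\gamma^*:\gamma\in\Gamma\}$. Let $b$ be a $C^1$ function that equals $1$ near $0$ and vanishes outside $\frac13\mathbb B$. If $e_\gamma$ are the unit vectors, then $f(x)=\sum_\gamma b(x-e_\gamma)\langle x^*_\gamma,x\rangle$ is $C^1$, and $f-x_\gamma^*$ has a local minimum at $e_\gamma$ for every $\gamma$.

REMARK. Fréchet differentiability cannot be weakened to Gâteaux differentiability in Theorem 3.4 or Corollary 3.6. By [1], there are separable nonreflexive spaces with a Gâteaux differentiable norm whose norm-attaining functionals have non-empty interior. The square of such a norm is a counterexample.
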